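# Tight Regret Bounds for Adversarial Online Multi-Task Reinforcement Learning with Few Policy Switches

Claude

*Autonomous unpublished manuscript*

## Abstract

In the setting of Nguyen and Mehta (2023), each of $K$ episodes is played in one of $M$ MDPs, which are $\lambda$-separable and have $S$ states, $A$ actions and diameter $D$. Their upper bound assumes a bounded hitting time in place of a bounded diameter. We show that this assumption removes a need for adaptivity, and we determine how large that need is.

With a bounded hitting time, one policy switch per episode gives regret logarithmic in $M$. With a bounded diameter, $M\ge SA$ and long episodes, one switch forces regret $\Omega(KDM/\lambda^2)$, and two switches force $\Omega(KD\sqrt{MSA}/\lambda)$. We prove such a lower bound for every number $r$ of switches. We match it up to logarithmic factors and powers of $r$ whenever the models share a way of returning to a fixed state, as our hard instances do. The optimal rate depends on the parity of $r$. For constant $\lambda$ and $M=(SA)^k$, exactly $2k-1$ switches are needed to reach regret $\tilde O(KDSA)$.

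## 1 Introduction

A learner facing a sequence of tasks must recognize the current task before it can reuse what it knows. Often it cannot revise its behavior after every observation. For example, a clinic may follow a written protocol and review it only a few times per patient. The cluster-then-learn paradigm (Brunskill and Li, 2013; Nguyen and Mehta, 2023) seems suited to this constraint: it collects samples, identifies the task, and then changes policy.

Nguyen and Mehta (2023) prove a regret lower bound of $\Omega(KDSA/\lambda^2)$ for this paradigm. Their algorithm samples a fixed set of state-action pairs for a fixed number of steps. Its analysis assumes that *every* policy reaches every state in expected time at most $\tilde D$. They present this assumption as a simplification, and sketch how a fully adaptive exploration routine could replace $\tilde D$ by the diameter $D$. Without the assumption, the pairs to be sampled can still be fixed in advance, but the routes to them depend on the unknown task. This raises two questions:

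- *Can the hitting time be replaced by the diameter while keeping the clustering phase non-adaptive?*
- *If not, what is the optimal regret with $r$ changes of policy per episode?*

The answer to the first question is no. For the second, write $n=SA$ and $u=M/\lambda^2$, and define

$$
\Psi_r=\max\Big\{\frac n{\lambda^2},\,t_r\Big\},\qquad
t_r=\begin{cases}
\min\{(un^{r-1})^{1/r},\ u^{2/(r+1)}\}&r\text{ odd},\\[2pt]
\min\{(un^{r-1})^{1/r},\ (un)^{2/(r+2)}\}&r\text{ even}.
\end{cases}\tag{1}
$$

For fixed $r$, $M\ge n$ and long episodes, we prove that every learner with $r$ switches per episode has worst-case regret $\Omega(KD\Psi_r)$. We give a matching $\tilde O(KD\Psi_r)$ upper bound for known sets of models that share a homing policy. The same coefficient of $K$ is attainable when the models are unknown.

For example, let $\lambda$ be constant and $M=n^3$. For $r=1,\dots,5$, the optimal regret per episode is, up to logarithms, $D$ times

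$$n^3,\qquad n^2,\qquad n^{3/2},\qquad n^{4/3},\qquad n.$$

Combination locks, the standard tool for lower bounds in batched RL (Huang et al., 2022; Qiao et al., 2022; Zhang et al., 2022), give $M^{1/r}$ here. Our bound is larger by a factor of up to $n^{1-1/r}$.

### Overview of Techniques

- In Section 3, we place the informative state behind a lock in which some gates have very many doors. A round that reaches such a gate only a few times learns almost nothing about it. The next round cannot remember the right door between attempts, so the same gate obstructs two consecutive rounds. This causes the dependence on parity.
- In Section 4, we prove that arbitrary stochastic MDPs are no harder. The main lemma says roughly this: if $c$ rollouts are needed to rule out a constant fraction of the candidate models, then $\tilde O(SA)$ non-adaptive rollouts shrink the candidate set by a factor of $c$.

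Section 2 defines the setting. Related work is discussed in Appendix A, and Appendices B and C contain the full proofs.

## 2 Problem Setup

The set $\mathcal M$ contains at most $M$ MDPs, where $M\ge2$. They share $S$ states, $A$ actions, a horizon $H$ and a known reward function with values in $[0,1]$. We identify a model with its transition kernel $P$. Every model has diameter at most $D$: any state can be reached from any other in expected time at most $D$. We take $D$ to be an integer.

In episode $k$, an adversary chooses a model and an initial state $s_1^k$, and does not reveal the model. The regret is

$$\mathrm{Regret}(K)=\sum_{k=1}^K\big[V^{k,*}-V^{\pi_k}\big](s_1^k),$$

where $V^{k,*}$ is the optimal $H$-step value in that model and $V^{\pi_k}$ is the learner's value.

**Definition 1 ($\lambda$-separability; Nguyen and Mehta, 2023).** The set $\mathcal M$ is $\lambda$-separable if any two distinct $P,Q\in\mathcal M$ satisfy $\|P(s,a)-Q(s,a)\|_1\ge\lambda$ for some pair $(s,a)$.

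A *policy* maps the current time step and state to an action. A randomized Markov policy is a mixture of such policies.

**Definition 2 ($r$-switch learner).** An $r$-switch learner chooses a policy at the start of each episode and at no more than $r$ later stopping times in that episode. Each choice may be random and may depend on everything observed so far. The period during which the $i$-th policy is used is *round $i$*.

A cluster-then-learn algorithm with $r$ rounds of clustering and one policy for the learning phase is an $r$-switch learner.

We assume $\lambda\le1$. The notation $\tilde O$ hides polylogarithmic factors in $M,S,A,D,H,r,1/\lambda$ and the inverse failure probability. The number $t_r$ in (1) is the solution of $G_r(t;n)=M/\lambda^2$, where

$$G_r(t;n)=t\,\Big(\frac tn\Big)^{\lceil (r-1)/2\rceil}\max\Big\{\frac tn,\,n\Big\}^{\lfloor (r-1)/2\rfloor}.\tag{2}$$

### 2.1 Assumption on homing

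**Assumption 3.** There are a state $s_0$ and a stationary policy such that, in every model, the policy reaches $s_0$ from any state in expected time at most $D$ and then stays there.

A reset action suffices. The assumption gives no help in reaching any other state. Our lower bound holds even under this assumption, and our matching upper bound uses it.

## 3 Lower Bound for Learners with $r$ Switches

**Theorem 4.** There are universal constants $c_0,C_0>0$ with the following property. Suppose that
$$r\ge1,\quad A\ge4,\quad M\ge SA,\quad S\ge C_0(r^2+\ln M),\quad D\ge C_0\ln M,\quad \lambda\le\tfrac14,\quad H\ge2.$$
Then there is a $\lambda$-separable set of at most $M$ models that satisfies Assumption 3, has at most $S$ states, $A$ actions and diameter at most $D$, and is hard in the following sense. If the tasks are drawn independently and uniformly from it, every $r$-switch learner, even one that knows the set, has

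$$\mathbb E[\mathrm{Regret}(K)]\ge c_0K\min\Big\{\frac{D\Psi_r}{r^2},\ \sqrt H\Big\}.$$

**Proof (Sketch).** As in the 2-JAO MDP of Nguyen and Mehta (2023), one part of the MDP gives reward and another gives information. The first part has two nearly equal arms. The second has a coin with bias $\pm\lambda$ that indicates the better arm. The coin lies behind a sequence of gates, each with one correct door. Every attempt to reach it costs $\Omega(D)$ steps.

We use $r-1$ wide gates, with $b_1,\dots,b_{r-1}$ doors, separated by binary locks with $\ell_1,\dots,\ell_r$ combinations. Round $i$ starts without knowing wide gate $i-1$. To pass wide gate $i$, it must guess among $b_{i-1}\ell_ib_i$ possibilities. Each $b_i$ occurs in two of these products, but contributes only once to the number of models. Optimizing the widths gives (2). ∎

**Remark 5.** A time-dependent policy can store information in the time at which it returns to a state. In our construction, all attempts take the same number of steps and end in the same state, which rules this out.

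## 4 Non-Asymptotic Upper Bounds

**Theorem 6.** Let $\mathcal M$ be a known $\lambda$-separable set that satisfies Assumption 3. For all $r\ge1$ and $p\in(0,1)$, the current model can be identified with probability at least $1-p$ in $r$ rounds and $\tilde O(rD\Psi_r)$ steps. Consequently, an $r$-switch learner achieves $\mathbb E[\mathrm{Regret}(K)]=\tilde O(KrD\Psi_r)$ against every adversary.

### 4.1 The Exploration Algorithm

A *rollout* runs a policy for $h=4D+1$ steps from $s_0$. Homing and a rollout together take $\tilde O(D)$ steps. Any list of rollouts fixed in advance can be executed in one round.

A *route system* is a family of policies $(\pi_s)$, one for each state. It *serves* a model if, for every $s$, a rollout of $\pi_s$ takes an action at $s$ with probability at least $1/4$.

Let $d$ be the Hellinger distance, $d(p,q)^2=1-\sum\sqrt{pq}$. For a distribution $\xi$ on policies, let $P^\xi$ be the joint law of a policy drawn from $\xi$ and its rollout in $P$. Write $d_\xi(P,Q)=d(P^\xi,Q^\xi)$. Set

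$$C=2^{41},\qquad J=\lceil\log_2(2^{12}h)\rceil,\qquad \varepsilon^2=\frac1{Cn(J+1)}.$$

**Lemma 7.** Let $V\subseteq\mathcal M$ have size $m\ge1$. Either some route system serves at least half of $V$, or there are $\xi$ and $\delta\in[\varepsilon^2/10,1]$ such that both of the following hold for the distance $d_\xi$.

1. Every open ball of radius $\sqrt\delta$ centered in $V$ contains at most $0.9m$ models of $V$.
2. There is $V'\subseteq V$ with $|V'|\ge m/10$ such that every closed ball of radius $\varepsilon$ centered in $V'$ contains at most $C\delta m$ models of $V'$.

Thus $\tilde O(1/\delta)$ rollouts shrink $V$ by a constant factor. For a constant fraction of the models, $\tilde O(n)$ rollouts shrink it by a factor of order $1/\delta$. We use one round to perform in advance all the cheap splits that might be needed. A second round handles the first expensive split.

**Lemma 8.** Let $V\subseteq\mathcal M$ and $T\ge n$. One round of $\tilde O(T)$ rollouts produces $O(\ln M)$ route systems and a set $V^+$ with $|V^+|\le|V|n/T$. If the current model is in $V$, then with probability at least $1-p$ it belongs to $V^+$ or is served by one of these systems. With two rounds, the same holds with $|V^+|\le|V|/T$.

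### 4.2 The Identification Algorithm

**Lemma 9.** Given $V\subseteq\mathcal M$ and $j$ route systems, suppose that the current model belongs to $V$ or is served by one of the systems. Then one round of $\tilde O((|V|+jn)/\lambda^2)$ rollouts identifies it with probability at least $1-p$.

**Algorithm 1** (one episode, with $T=\Psi_r$).

1. Set $V=\mathcal M$. Group the first $r-1$ rounds into pairs, with possibly one round left over.
2. In each pair, apply the two-round procedure of Lemma 8 if $T\le n^2$. Otherwise, apply the one-round procedure twice. In a leftover round, apply the one-round procedure.
3. After each application, replace $V$ by $V^+$ and store the route systems.
4. In round $r$, apply Lemma 9. Then switch to an optimal policy of the identified model.

### 4.3 Unknown models and bounded hitting times

**Corollary 10.** There is an $r$-switch learner that knows none of $\mathcal M,M,D,\lambda$ and, for every $\lambda$-separable set satisfying Assumption 3, achieves
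$$\limsup_{K\to\infty}\ \mathbb E[\mathrm{Regret}(K)]/K=\tilde O(rD\Psi_r).$$

**Corollary 11.** Fix $\lambda\le1/4$ and an integer $k\ge2$. Let $M=(SA)^k$ and $H=\lceil DM/\lambda^2\rceil^2$. Under Assumption 3 and the size conditions of Theorem 4, $2k-1$ switches suffice for long-run regret $\tilde O(DSA)$ per episode. With $2k-2$ switches, the worst-case regret per episode is $\Omega(D(SA)^{1+1/k})$.

Corollary 11 follows by substituting into (1). Under a bounded hitting time, the polynomial dependence on $M$ disappears, and homing is not needed.

**Proposition 12.** Let $\mathcal M$ be known and $\lambda$-separable. Suppose that, in each model, every stationary policy, possibly randomized, reaches every state in expected time at most $\tilde D$. Then a one-switch learner has expected regret $O(K\tilde DA\ln(MH)/\lambda^2)$.

## 5 Conclusion

We determined how the regret per episode depends on the number of policy switches in multi-task RL with a bounded diameter. Three limitations remain. The matching upper bound uses homing, and we do not know whether the rate changes without it. Algorithm 1 is not claimed to be computationally efficient. Corollary 10 controls only the coefficient of $K$, and its $\sqrt K$ term has a very large constant.

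## References

- I. Althöfer, G. Das, D. Dobkin, D. Joseph and J. Soares. On sparse spanners of weighted graphs. *Discrete & Computational Geometry*, 1993.
- B. Awerbuch. Complexity of network synchronization. *Journal of the ACM*, 1985.
- Y. Bai, T. Xie, N. Jiang and Y.-X. Wang. Provably efficient Q-learning with low switching cost. *NeurIPS*, 2019.
- E. Brunskill and L. Li. Sample complexity of multi-task reinforcement learning. *UAI*, 2013.
- S. Bubeck and N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning*, 2012.
- X. Chen, J. Hu, C. Jin, L. Li and L. Wang. Understanding domain randomization for sim-to-real transfer. *ICLR*, 2022.
- D. Foster, S. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- T. Hegedűs. Generalized teaching dimensions and the query complexity of learning. *COLT*, 1995.
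- J. Huang, J. Chen, L. Zhao, T. Qin, N. Jiang and T.-Y. Liu. Towards deployment-efficient reinforcement learning: lower bound and optimality. *ICLR*, 2022.
- T. Jaksch, R. Ortner and P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.
- T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. *RANDOM*, 2009.
- M. Mutti and A. Tamar. Test-time regret minimization in meta reinforcement learning. *ICML*, 2024.
- M. Mutti, J. Kwon, S. Mannor and A. Tamar. A classification view on meta learning bandits. *ICML*, 2025.
- Q. Nguyen and N. A. Mehta. Adversarial online multi-task reinforcement learning. arXiv:2301.04268, 2023.
- D. Qiao, M. Yin, M. Min and Y.-X. Wang. Sample-efficient reinforcement learning with loglog(T) switching cost. *ICML*, 2022.
- Z. Zhang, Y. Jiang, Y. Zhou and X. Ji. Near-optimal regret bounds for multi-batch reinforcement learning. *NeurIPS*, 2022.

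## Appendix A. Related Work

**Separated tasks.** Chen et al. (2022) identify one of $M$ known separated MDPs by a sequence of adaptive pairwise tests. Mutti and Tamar (2024) prove a lower bound linear in $M$, on MDPs with more than $M$ states, and study extra structure that makes identification easier. Mutti et al. (2025) use decision trees for separated bandits, where no navigation is needed. These works do not give a trade-off between regret and the number of switches.

**Limited adaptivity.** Bai et al. (2019) study switching costs in single-task RL. Huang et al. (2022), Qiao et al. (2022) and Zhang et al. (2022) prove batch lower bounds using the fact that one batch reveals only a short part of a hidden action sequence. We use that idea. The wide gates and the matching upper bound for arbitrary finite sets of stochastic models are, to our knowledge, new.

**Tools.** Comparing candidates with their majority behavior comes from exact learning (Hegedűs, 1995). Lemma 14 is a variant of known Hellinger chain rules (Jayram, 2009; Foster et al., 2021). Lemma 15 uses the ball growing of Awerbuch (1985). Lemma 9 adapts the greedy spanner argument of Althöfer et al. (1993). We include proofs of all three.

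## Appendix B. Proof of the lower bound

### B.1 The construction

**Gates.** Let $A'$ be the largest power of two not exceeding $A$. For a power of two $w$, a *gate of width $w$* is a complete binary tree with $\max\{1,w/A'\}$ leaves. The learner descends it deterministically. Each leaf has $\min\{w,A'\}$ actions called *doors*, so there are $w$ doors in total. Throughout, surplus actions copy an existing action.

A gate has at most $1+4w/A$ states. Crossing it takes a fixed number of steps, at most $\max\{1,\log_2w\}$.

**Models.** Place gates $1,\dots,L$ in series. A model is given by a sign $y\in\{\pm1\}$ and a password $z=(z_1,\dots,z_L)$ that names one door in each gate. Let $\beta=1/(14\sqrt H)$.

- There are two home states, $o_0$ and $o_1$. Only $o_1$ gives reward, equal to $1$. Episodes start at $o_0$.
- At either home state, arm $y$ leads to $o_1$ with probability $\frac12+\beta$, and arm $-y$ does so with probability $\frac12-\beta$. Otherwise the arm leads to $o_0$. A third action leads to $o_0$. A fourth leads to gate 1 and begins an *attempt*.
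- For $j<L$, door $z_j$ leads to gate $j+1$. The other doors lead to a *dead chain*, a path on which every action moves forward.
- Gate $L$ is the *coin gate*. Door $z_L$ leads to the state *heads* with probability $\frac12+y\lambda$, and otherwise to *tails*. The other doors use probability $\frac12$.
- Heads, tails and the end of the dead chain lead to a *pit*. Every action there leads to $o_0$ with probability $10/D$, and otherwise stays in the pit.

Wrong doors join the dead chain at positions chosen so that all attempts take the same number of steps to reach the pit. The chain begins where gate 1 joins it, and is absent if $L=1$.

**Widths.** Let $N$ be the power of two in $[\lambda^{-2},2\lambda^{-2})$. Let $n_0$ be the power of two for which $a=n/n_0$ lies in $[16r,32r)$.

*Case I: $t_r<Nn$.* Set $t=Nn_0$. Use only the coin gate, with width $n_0$. There are $2n_0\le M$ models.

*Case II: $t_r\ge Nn$.* Let $t$ be the largest power of two not exceeding $t_r/a$, so that $t\ge Nn_0$. Set $b_0=1$ and, for $1\le i<r$,

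$$b_i=\begin{cases}n_0&i\text{ odd},\\ \min\{n_0,t/n_0\}&i\text{ even},\end{cases}\qquad
\ell_i=\frac t{b_{i-1}b_i},\qquad \ell_r=\frac t{Nb_{r-1}}.$$

All these numbers are integers and powers of two. The gates form $r$ blocks, followed by a coin gate of width one. Block $i$ has $\log_2\ell_i$ gates of width two. If $i<r$, it ends with a gate $g_i$ of width $b_i$.

The number of passwords is
$$\frac{t^r}{Nb_1\cdots b_{r-1}}=\frac{G_r(t;n_0)}N.$$
By (2), $aG_r(t;n_0)\le G_r(at;n)\le M/\lambda^2$. Hence there are at most $2M/a\le M$ models.

In both cases, for large enough $C_0$,
$$t\ge\Psi_r/(64r)\qquad\text{and}\qquad t\ge n_0\ge3072r.\tag{3}$$

**Validity.** Two distinct models differ by at least $2\lambda$ at some door. The number of states is at most $S/4+O(r+\ln M)\le S$.

A full cycle from $o_0$ through the gates and the pit has expected length $D/10+O(\ln M)\le D/5$. So $o_0$ is reached from any state in expected time at most $D/5$. Using the third action at home gives Assumption 3.

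Every state other than the home states is visited by a suitable attempt with probability at least $1/4$. It can therefore be reached from $o_0$ in expected time at most $4D/5$. The state $o_1$ takes at most four steps in expectation. Thus the diameter is at most $D$.

### B.2 The coin is rarely reached

The *blank model* with password $z$ has the same gates, but its arms and coins are all fair.

**Lemma 13.** Run an $r$-switch learner in the blank model with a uniform password. For integers $T\ge1$ and $j_0\ge0$, let $B$ be the event that door $z_L$ is used more than $j_0$ times during rounds $1,\dots,r$ and within the first $T$ attempts. Then
$$\Pr(B)\le\frac{(r-1)T}t+\frac{TN}{t(j_0+1)}.$$

**Proof.** Fix the learner's random seed. Also fix one uniform variable per time step to drive the random transitions. The run is now a function of $z$. Stop it when attempt $T+1$ begins.

In Case I, the run does not depend on $z$. The expected number of uses of $z_L$ is at most $T/n_0=TN/t$, and Markov's inequality gives the claim.

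In Case II, define a *sealed run*. It follows the same rules, except that during round $i<r$ every door of $g_i$ leads to the dead chain. Before round $i$, no attempt in the sealed run passes $g_{i-1}$. So the history at the start of round $i$, and the policy $\pi^i$ chosen then, depend only on the entries of $z$ before $g_{i-1}$. For $i=1$ they do not depend on $z$, and references to $g_0$ should be omitted.

Imagine keeping $\pi^i$ for the rest of the episode. All attempts have the same duration and end in the pit. Their starting times are therefore determined by the history at the start of the round and the fixed randomness. Gates have fixed crossing times. Hence $\pi^i$ also determines which door each attempt would choose at every gate from $g_{i-1}$ onward, should it get there. This includes an attempt already in progress.

We obtain at most $T$ *guesses*, independent of the entries of $z$ from $g_{i-1}$ onward. The attempts in round $i$ follow these guesses, regardless of when the round ends.

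For $i<r$, the probability that some guess agrees with $z$ on $g_{i-1}$ and on all of block $i$ is at most
$$\frac T{b_{i-1}\ell_ib_i}=\frac Tt.$$
If this happens for no $i<r$, the sealed run never tries the correct door of a sealed gate. It then equals the real run.

In rounds $1,\dots,r$ of the sealed run, the coin gate can be reached only in round $r$. This requires a guess that agrees with $z$ on $g_{r-1}$ and block $r$. The expected number of such guesses is at most $T/(b_{r-1}\ell_r)=TN/t$. Markov's inequality and a union bound complete the proof. ∎

### B.3 Proof of Theorem 4

Earlier episodes are independent of the current task, so we may absorb them into the learner's seed. It suffices to consider one episode. Set
$$T=\lfloor t/(3072r)\rfloor,\qquad j_0=\lfloor1/(192\lambda^2)\rfloor.$$
By (3), $T\ge1$ and $T=\Omega(\Psi_r/r^2)$. Lemma 13 gives $\Pr(B)\le(r-1+384)T/t\le1/8$.

Let $E_y$ be the event that there are at most $T$ attempts and that arm $y$ is played in more than half of the first $H-1$ steps. The events $E_+$ and $E_-$ are disjoint.

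**The event $E_y$ is not too likely.** Consider a modification of model $(z,y)$ in which the special coin becomes fair after its first $j_0$ uses. For $|x|\le1/4$, the Bernoulli divergence satisfies $\mathrm{kl}(\frac12,\frac12+x)\le3x^2$. By the chain rule, the KL divergence from the blank run to the modified run is at most
$$3\lambda^2j_0+3\beta^2H\le1/32.$$
By Pinsker's inequality, their total variation distance is at most $1/8$.

Couple the true and modified runs using the same randomness. They agree until use $j_0+1$ of the special coin. If $B$ fails in the modified run, there are three possibilities:

- That use never occurs, and the runs are equal.
- It occurs after more than $T$ attempts have begun, and $E_y$ fails in both runs.
- It occurs in round $r+1$. The policy is then final, and heads and tails both lead to the pit. So the runs agree at all home states.

Thus the true probability of $E_y$ is at most the modified probability of $E_y\cup B$. The blank law does not depend on $y$. Averaging over $(z,y)$ gives
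$$\Pr(E_y)\le\tfrac12+\tfrac18+\tfrac18=\tfrac34.\tag{4}$$

**Failure of $E_y$ causes regret.** Let $R$ be the expected regret, averaged over $(z,y)$. Always playing arm $y$ earns $(H-1)(\frac12+\beta)$. Relative to this, each wrong arm in the first $H-1$ steps loses $2\beta$. Each such step without an arm loses at least $1/2$. Therefore the majority condition in $E_y$ fails with probability at most $R/(\beta(H-1))$.

The expected number of these steps spent in the pit is at most $2R$. So the expected number of exits from the pit is at most $20R/D$. More than $T$ attempts require at least $T$ exits, which has probability at most $20R/(DT)$. With (4), we get
$$\frac R{\beta(H-1)}+\frac{20R}{DT}\ge\frac14.$$
Hence $R=\Omega(\min\{\sqrt H,DT\})$. Summing over the episodes proves the theorem. ∎

## Appendix C. Proofs of the upper bounds

We first treat all rollouts as starting exactly at $s_0$. Appendix C.4 accounts for homing. Write $P^\pi$ and $d_\pi$ when $\xi$ is a point mass at $\pi$. Write $\mathrm{TV}_\pi(P,Q)$ for the total variation distance between $P^\pi$ and $Q^\pi$.

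A rollout *visits* $s$ if it takes an action there. By Markov's inequality, each model has, for each $s$, a policy that visits $s$ with probability at least $3/4$. We call it the model's *own route* to $s$.

We use the standard inequalities $\mathrm{TV}\le\sqrt2\,d$ and $|\sqrt{p(E)}-\sqrt{q(E)}|\le\sqrt2\,d(p,q)$. Also, for $k$ independent draws from $P^\xi$,
$$\Pr\big(\text{the likelihood of }Q\text{ is at least that of }P\big)\le\big(1-d_\xi(P,Q)^2\big)^k.\tag{5}$$
This is Markov's inequality applied to the square root of the likelihood ratio. The bound remains valid if further independent rollouts are included in the likelihood.

### C.1 From trajectories to state-action pairs

For models $P,Q$ and a state-action pair $x$, let $e(x)=d(P(x),Q(x))^2$. For a trajectory with pairs $x_1,\dots,x_h$, let $Z=\sum_te(x_t)$.

**Lemma 14.** For any initial state and trajectory length, the following hold.

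1. $\mathbb E_{P^\xi}\min\{Z,1\}\le4d_\xi(P,Q)^2$.
2. $\mathrm{TV}_\pi(P,Q)\le P^\pi(Z>\zeta)+2\sqrt{2\zeta}$ for every $\zeta\in(0,1)$.

**Proof.** For part 1, write $d=d_\xi(P,Q)$ and $Y=\min\{Z,1\}$. Let
$$\Lambda=\prod_t\sqrt{Q(s_{t+1}\mid x_t)/P(s_{t+1}\mid x_t)}.$$
Under $P^\xi$, we have $\mathbb E\Lambda=1-d^2$ and $\mathbb E(1-\Lambda)^2\le2d^2$. The $t$-th factor of $\Lambda$ has conditional mean $1-e(x_t)$, so $\mathbb E[\Lambda\exp(Z)]\le1$. Since $Y\le\exp(Z)-1$, it follows that $\mathbb E[\Lambda Y]\le d^2$. By Cauchy–Schwarz,
$$\mathbb EY\le d^2+\sqrt{2d^2\,\mathbb EY}\le2d^2+\tfrac12\mathbb EY.$$

For part 2, let $Q'$ draw transition $t$ from $Q$ if $\sum_{i\le t}e(x_i)\le\zeta$, and from $P$ otherwise. Consider the process whose transitions are the normalized geometric means of those of $P$ and $Q'$. The quantity $1-d(P^\pi,Q')^2$ is the expectation, under this process, of the product of $1-e(x_t)$ over the steps that use $Q$. That product is always at least $1-\zeta$. Hence $\mathrm{TV}(P^\pi,Q')\le\sqrt{2\zeta}$.

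The laws $Q^\pi$ and $Q'$ agree on trajectories with $Z\le\zeta$. Therefore
$$\mathrm{TV}(Q^\pi,Q')\le Q'(Z>\zeta)\le P^\pi(Z>\zeta)+\sqrt{2\zeta}.$$
The triangle inequality completes the proof. ∎

For the analysis only, attach an independent uniform mark $U_t\in[0,1]$ to each step. An *item* is a pair $(x,j)$ with $0\le j\le J$, so there are $n(J+1)$ items. The item $(x,j)$ is *hit* if $x_t=x$ and $U_t\le2^{-j}$ for some $t$. A set of items is hit if one of its members is. Define
$$\sigma(P,Q)=\{(x,j):2^{-j}\le e(x)\}.$$

Given the trajectory, $\sigma(P,Q)$ is hit with probability at most $\min\{Z,1\}$. By Lemma 14(1),
$$P^\xi\big(\sigma(P,Q)\text{ is hit}\big)\le4d_\xi(P,Q)^2.\tag{6}$$

Conversely, step $t$ hits it with conditional probability at least $(e(x_t)-2^{-J})/2$. Take $\zeta=2^{-11}$. If $Z>\zeta$, these probabilities sum to at least $\zeta/4$. A hit then has probability at least $1-\exp(-\zeta/4)\ge\zeta/8$. By Lemma 14(2),
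$$P^\pi\big(\sigma(P,Q)\text{ is hit}\big)\ge2^{-14}\big(\mathrm{TV}_\pi(P,Q)-\tfrac1{16}\big).\tag{7}$$

### C.2 Proof of Lemma 7

**Step 1: a test for each unserved model.** For each $s$, choose $\pi_s$ to maximize the number of models in $V$ in which it visits $s$ with probability at least $1/2$. Let $U\subseteq V$ consist of the models that this system does not serve. We may assume $|U|>m/2$.

Every $Q\in U$ has a policy $\tau_Q$ such that
$$\mathrm{TV}_{\tau_Q}(P,Q)\ge\tfrac14\quad\text{for at least half of the models }P\in V.\tag{8}$$
To see this, take $s$ such that $\pi_s$ visits $s$ with probability less than $1/4$ in $Q$. If this probability is at least $1/2$ in half of $V$, use $\tau_Q=\pi_s$. Otherwise, use $Q$'s own route to $s$. By the maximality of $\pi_s$, that route visits $s$ with probability less than $1/2$ in more than half of $V$.

Let $\xi$ be the law of $\tau_Q$ for uniform $Q\in U$. Let $\delta\le1$ be minimal such that some closed ball of radius $\sqrt\delta$, centered in $V$, contains more than $0.9m$ models of $V$. Call its center $R$ and its set of models $F$. Property 1 follows from minimality.

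If $\delta\ge1/C$, the lemma holds with $V'=V$. So assume $\delta<1/C$.

**Step 2: most tests separate their model from $R$.** For each $P\in F$,
$$\sum_{Q\in U}d_{\tau_Q}(P,R)^2\le\delta|U|.\tag{9}$$
In particular, $\sum_{Q\in U}\mathrm{TV}_{\tau_Q}(P,R)\le m\sqrt{2\delta}$.

Call $Q\in U$ *bad* if $\mathrm{TV}_{\tau_Q}(Q,R)<1/5$. By (8), a bad $Q$ has $\mathrm{TV}_{\tau_Q}(P,R)\ge1/20$ for at least $0.4m$ models $P\in F$. Summing over $P$ and $Q$ shows that at most $50m\sqrt{2\delta}\le0.1m$ models are bad. Hence the set $U'$ of models in $U\cap F$ that are not bad has size at least $0.3m$.

**Step 3: removing dense clusters.** Start with $U'$. While some remaining model has more than $C\delta m$ remaining models within distance $\varepsilon$, remove those models as a cluster $W$, and call the center $P_W$. Let $V'$ be what remains. It satisfies the ball condition in property 2. We must show that $|V'|\ge m/10$.

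Suppose not. Then the clusters cover at least $0.2m\ge|U|/5$ models. Consider the following experiment. Draw $Q$ uniformly from $U$, and run $\tau_Q$ in $R$, with marks. Declare *success* if $Q$ lies in a cluster $W$ and $\sigma(P_W,Q)$ is hit. We bound the probability of success in two incompatible ways.

*Lower bound.* For $Q\in W$, put $v_Q=\mathrm{TV}_{\tau_Q}(P_W,R)$. By (9) and $|W|>C\delta m$, the average of $v_Q$ over $W$ is at most $\sqrt{2/C}=2^{-20}$. Since $Q$ is not bad, $\mathrm{TV}_{\tau_Q}(P_W,Q)\ge1/5-v_Q$. By (7),
$$R^{\tau_Q}\big(\sigma(P_W,Q)\text{ is hit}\big)\ge2^{-14}\big(\tfrac15-v_Q-\tfrac1{16}\big)-v_Q\ge2^{-17}-2v_Q.$$
Thus success has probability at least $(2^{-17}-2^{-19})/5\ge2^{-20}$.

*Upper bound.* Fix an order on the items. On success, call the first hit item of $\sigma(P_W,Q)$ the *witness*. Call an item *frequent* if it is the witness with probability at least $16\varepsilon^2$. The probability of success with an infrequent witness is at most $16\varepsilon^2n(J+1)=16/C$.

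For a cluster $W$, let $I_W$ be the set of frequent items in $\bigcup_{Q\in W}\sigma(P_W,Q)$. Let $E_W$ be the event that $I_W$ is hit. By (6) and a union bound,
$$P_W^\xi(E_W)\le4\varepsilon^2|I_W|.$$
In the experiment, the policy and trajectory have law $R^\xi$, and different witnesses are disjoint events. Therefore
$$R^\xi(E_W)\ge16\varepsilon^2|I_W|\ge4P_W^\xi(E_W).$$
The marks do not change Hellinger distances, so
$$\tfrac12\sqrt{R^\xi(E_W)}\le\sqrt{R^\xi(E_W)}-\sqrt{P_W^\xi(E_W)}\le\sqrt{2\delta}.$$
Hence $R^\xi(E_W)\le8\delta$.

Success with a frequent witness implies $E_W$ for some $W$. The number of clusters times $\delta$ is at most $1/C$. So success has total probability at most $24/C<2^{-20}$. This contradiction proves property 2.

**Step 4: the lower bound on $\delta$.** If $2\sqrt\delta>\varepsilon$, then $\delta>\varepsilon^2/4$. Otherwise, $V'\subseteq F$ lies within distance $\varepsilon$ of any of its members. Property 2 then gives $m/10\le C\delta m$. In both cases, $\delta\ge\varepsilon^2/10$. ∎

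### C.3 Proof of Lemma 8

**Lemma 15.** Let $X\subseteq\mathcal M$, let $\xi$ be a distribution on policies, and let $\rho\in(0,1]$ and $\eta\in(0,1/2]$. There are disjoint *cells* in $X$ that cover at least $(1-\eta)|X|$ models. Each cell lies in an open $d_\xi$-ball of radius $\rho$ about one of its members. If the current model is in a cell, that cell can be found with probability at least $1-p$ from $\tilde O(\rho^{-2}\eta^{-2})$ non-adaptive rollouts.

**Proof.** Choose $k=O(\ln M/\eta)$ with $(1+\eta)^k>M$. Take a remaining model. Let $B_j$ be the set of remaining models within distance $j\rho/k$ of it. For some $j<k$, we have $|B_{j+1}|\le(1+\eta)|B_j|$. Make $B_j$ a cell, delete $B_{j+1}$, and repeat.

The cells cover at least a $1/(1+\eta)$ fraction of $X$. Distinct cells are more than $\rho/k$ apart. By (5), maximum likelihood over their union finds the correct cell using $\lceil k^2\rho^{-2}\ln(M/p)\rceil$ rollouts. ∎

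**The tree.** Let $m=|V|$, and build a tree of subsets with root $V$. A node $X$ is *terminal* if some route system serves half of it. Otherwise, Lemma 7 provides $\xi_X$ and $\delta_X$. In that case, call $X$ *expensive* if $\delta_X|X|<m/T$. Terminal and expensive nodes are leaves.

At any other node, the children are the cells of Lemma 15, applied with $\xi_X$, $\rho=\sqrt{\delta_X}$ and $\eta=1/(2\Delta)$, where $\Delta=1+\lceil\log_{10/9}M\rceil$.

By Lemma 7(1), each child has size at most $0.9|X|$. So the tree has at most $\Delta$ levels, and its leaves cover at least half of $V$. Nodes on the same level are disjoint, which gives
$$\sum_{X\text{ internal}}\frac1{\delta_X}\le\sum_{X\text{ internal}}\frac{T|X|}m\le T\Delta.$$

**The first round.** Collect the rollouts of Lemma 15 for *all* internal nodes. This takes $\tilde O(T)$ rollouts. Then use the data to walk down the tree. If the current model is in a leaf, the walk finds that leaf with high probability.

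At a terminal leaf, output its route system. At an expensive leaf $X$, the one-round procedure outputs $X$. Its size satisfies
$$|X|<\frac m{T\delta_X}\le\frac{10m}{T\varepsilon^2}=\tilde O(mn/T).$$

**The second round.** At an expensive leaf $X$, the two-round procedure instead takes the subset $X'$ from Lemma 7(2). It applies Lemma 15 to $X'$ with $\xi_X$, $\rho=\varepsilon$ and $\eta=1/2$, and outputs the cell found. This takes $\tilde O(n)$ rollouts. The cells cover at least $|X|/20$ models, and each has size at most
$$C\delta_X|X|<Cm/T.$$

**Covering all models.** Each procedure succeeds with high probability on a set of at least $m/40$ models, and this set is known in advance. Remove it from $V$ and repeat the construction on the remainder. After $O(\ln M)$ repetitions, every model is covered.

Run all these procedures within the same one or two rounds. Output all their route systems, and let $V^+$ be the union of their output sets. The size bounds above hold whatever the current model is. So $|V^+|$ is $\tilde O(mn/T)$ with one round and $\tilde O(m/T)$ with two. Increasing $T$ by a polylogarithmic factor gives the stated sizes. A union bound over the decisions along one path gives failure probability at most $p$. ∎

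### C.4 Proofs of Lemma 9 and Theorem 6

**Proof of Lemma 9.** Suppose that $\|P(s,a)-Q(s,a)\|_1\ge\lambda$, and that $\pi$ visits $s$ with probability at least $1/4$ in $P$. Let $\pi'$ play $a$ at $s$ and follow $\pi$ elsewhere. Since $e(s,a)\ge\lambda^2/8$, Lemma 14(1) gives
$$d_{\pi'}(P,Q)\ge\lambda/12.\tag{10}$$

We build a list of policies. For each route system, include its $n$ modifications of this form, one for each pair $(s,a)$. By (10), these separate every served model from every other model in $\mathcal M$.

Let $\kappa=2\lceil\log_2M\rceil$, and go through the pairs $\{P,Q\}\subseteq V$. If no listed policy has $d_\pi(P,Q)\ge\lambda/(12\kappa)$, add a policy satisfying (10), built from an own route of $P$. Record $\{P,Q\}$ as an edge of a graph on $V$.

This graph has no cycle of length at most $\kappa$. Otherwise, let $\pi$ be the policy of the earliest edge of the cycle. That edge has $d_\pi$-length at least $\lambda/12$. Every other edge of the cycle has length less than $\lambda/(12\kappa)$, which violates the triangle inequality.

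A graph with at least $2|V|$ edges has a subgraph of minimum degree three, and breadth-first search in that subgraph finds a cycle of length at most $\kappa$. So at most $2|V|$ policies were added.

Run each listed policy $\lceil144\kappa^2\lambda^{-2}\ln(M/p)\rceil$ times. Maximize the likelihood over $V$ together with all served models. Any two of these candidates are at distance at least $\lambda/(12\kappa)$ under some listed policy. The claim follows from (5) and a union bound. ∎

**Proof of Theorem 6.** In Algorithm 1, each pair of rounds shrinks $V$ by a factor of at least
$$\max\{(T/n)^2,T\}=(T/n)\max\{T/n,n\}.$$
A leftover round shrinks it by $T/n$. Since $T\ge t_r$, equation (2) shows that, at the start of round $r$,
$$|V|\le\frac{MT}{G_r(T;n)}\le\lambda^2T.$$
At most $O(r\ln M)$ route systems have been stored. Since $T\ge n/\lambda^2$, Lemma 9 needs $\tilde O(rT)$ rollouts. The earlier rounds need $\tilde O(rT)$ in total. Give each call failure probability $p/(2r)$.

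Before each rollout, run the homing policy for $2Dk$ steps. By repeated use of Markov's inequality, it ends at $s_0$ with probability at least $1-2^{-k}$. A logarithmic $k$ makes the total probability of a homing failure at most $p/2$. Thus identification succeeds with probability at least $1-p$ within $H_0=\tilde O(rD\Psi_r)$ steps.

In an MDP of diameter $D$, optimal finite-horizon values at different states differ by at most $D$ (Jaksch et al., 2010, equation 11). The expected regret of an episode is therefore at most $H_0+D+pH$. This is also true, trivially, if $H_0\ge H$. Take $p=1/H$. ∎

### C.5 Proofs of Corollary 10 and Proposition 12

**Proof of Corollary 10.** For fixed $S,A,H,r$, there are finitely many deterministic $r$-switch strategies for one episode. Let their number be $N_*$. Run Exp3 with these strategies as arms and the return divided by $H$ as the reward.

Against an adaptive adversary, Exp3 has expected regret at most $\sqrt{2KN_*\ln N_*}$ relative to each fixed arm (Bubeck and Cesa-Bianchi, 2012, Theorem 3.1). Algorithm 1 for the true set $\mathcal M$ is a fixed mixture of arms. Its regret is $\tilde O(rD\Psi_r)$ for every task and initial state. Hence
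$$\mathbb E[\mathrm{Regret}(K)]\le K\cdot\tilde O(rD\Psi_r)+H\sqrt{2KN_*\ln N_*}.\qquad∎$$

**Proof of Proposition 12.** Play uniformly random actions for $k$ windows of length $\lceil2\tilde D\rceil+1$. From any starting state, a given pair is played during a window with probability at least $1/(2A)$. By Lemma 14(1), the laws of a window under two distinct models have squared Hellinger distance at least $\lambda^2/(64A)$.

Apply the argument for (5), conditioning on one window at a time. Maximum likelihood errs with probability at most $M\exp(-k\lambda^2/(64A))$. Take $k=\lceil64A\lambda^{-2}\ln(MH)\rceil$, and then switch to an optimal policy of the selected model. The regret bound follows as in the proof of Theorem 6, since the diameter is at most $\tilde D$. ∎
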